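# Global Convergence of Three-layer Neural Networks in Every Non-Gaussian Mean Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature learning in wide multilayer networks with i.i.d. initialization is usually studied through the mean field limit or the maximal update limit. When all layers are trained and no noise is added, the general convergence guarantees for these limits rest on unverified hypotheses about the training trajectory.

We place both limits in a family indexed by the infinitely divisible laws, in which they are the Gaussian members. For three-layer networks we establish the whole family with no moment condition on the middle layer, and we show that it exhausts the possible limits under a mild nondegeneracy condition. We then prove that *every non-Gaussian member converges globally*, with no hypothesis on the trajectory. For activations that saturate, such as the hard tanh and its smoothings, SGD with a constant step size has average loss $O(T^{-1+\varepsilon})$ after $T$ steps on every finite training set. With the hinge loss it stops after a width-independent number of updates. The result extends to any depth under a tail condition, which an arbitrarily sparse perturbation of the standard Gaussian initialization satisfies.

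## 1 Introduction

The mean field (MF) theory of two-layer networks (Mei et al., 2018; Chizat & Bach, 2018) has two well-known multilayer extensions. If the entries of the $n\times n$ hidden matrices have size $1/n$, one obtains the limit of Araújo et al. (2019) and Pham & Nguyen (2021). If they are centered and have size $1/\sqrt n$, one obtains the maximal update ($\mu$P) limit of Yang & Hu (2021). The learning rates are the same in both.

Pham & Nguyen (2021) represent three-layer networks of all widths on one probability space, a *neuronal embedding*, and prove that the limit reaches the optimal risk. Their theorem assumes that the weights converge and that the velocity of the second layer vanishes in an essential supremum norm. It gives no rate. At greater depth, i.i.d. initialization makes their limit degenerate, and their guarantee uses a specially correlated initialization (Nguyen & Pham, 2020; Pham & Nguyen, 2020).

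This leaves two questions. Which limits can an i.i.d. initialization produce? Which of them can be shown to learn, without assuming anything about the trajectory? We address them in two steps.

**Step 1 (Theorem 2 in Section 3):** We let the law of the hidden weights depend on $n$ arbitrarily. Training has a limit as soon as the sum of one row of weights converges in law, and the limit depends only on that law $\Lambda$. We realize it on a fixed probability space, where each initial matrix becomes an operator with a drift part, a Gaussian part and a jump part. Point masses give the MF limit, and the other Gaussian laws with mean zero give $\mu$P.

**Step 2 (Theorem 4 in Section 4):** For saturating activations, we prove an unconditional and quantitative convergence guarantee for three-layer networks whenever $\Lambda$ is not Gaussian. The first layer may be Gaussian, the middle weights may be bounded, and the step size need not be small. The reason is a quantitative form of the universal approximation property. After $T$ steps, a fraction $T^{-\varepsilon}$ of the last hidden layer still computes a fixed basis of functions on the inputs.

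Two complements use heavier tails to treat arbitrary data distributions (Theorem 7) and to obtain a linear rate for tanh (Theorem 8), both at any depth. The guarantee fails for a point mass (Remark 6). We do not settle the purely Gaussian case. Proofs are in the appendices.

**Notations.** $K$ is a constant independent of $n$ whose value may vary. For $u,u'\in\mathbb R^n$ we write $\langle u\rangle=n^{-1}\sum_iu_i$, $\langle u,u'\rangle=\langle uu'\rangle$ and $\|u\|_p=\langle|u|^p\rangle^{1/p}$. Products and functions of vectors act coordinatewise. We put $J=n^{-1}\mathbf 1\mathbf 1^\top$. "W.h.p." means with probability tending to one as $n\to\infty$.

## 2 Neural networks and their infinite-width limits

### 2.1 The neural network

The network has $L\ge2$ hidden layers of width $n$, so $L=2$ is the three-layer case. For $x\in\mathbb R^d$, the forward and backward passes are
$$H_1(x)=(w_i\cdot x)_{i\le n},\qquad H_\ell(x)=W_\ell\,\varphi(H_{\ell-1}(x)),\qquad \hat y(x)=\langle v,\varphi(H_L(x))\rangle,\tag{1}$$
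$$\Delta_L=v\,\varphi'(H_L),\qquad \Delta_{\ell-1}=\varphi'(H_{\ell-1})\,W_\ell^\top\Delta_\ell.\tag{2}$$
Step $t$ uses a step size $\eta_t>0$ and a finite batch of examples $(x,y)$, whose average we denote by $\mathbb E_t$. With loss $\mathcal L\geq0$ and $\chi^t=\partial_2\mathcal L(y,\hat y^t(x))$, the updates are
$$\begin{aligned}
v^{t+1}&=v^t-\eta_t\,\mathbb E_t[\chi^t\varphi(H_L^t)],\\
W_\ell^{t+1}&=W_\ell^t-\eta_t\,\mathbb E_t[\chi^t\,n^{-1}\Delta_\ell^t\,\varphi(H_{\ell-1}^t)^\top],\\
w_i^{t+1}&=w_i^t-\eta_t\,\mathbb E_t[\chi^t\Delta^t_{1,i}\,x].
\end{aligned}\tag{3}$$
This is the scaling of Pham & Nguyen (2021), with their factor $1/n$ absorbed into $W_\ell$.

All initial weights are independent. We draw $w_i^0\sim\rho^w$ and $v_i^0\sim\rho^v$. The matrix $A_\ell=W_\ell^0$ has i.i.d. entries whose law may depend on $n$ in any way.

**Definition 1.** The initialization has *type* $(\Lambda_2,\dots,\Lambda_L)$ if, for each $\ell$, the sum of a row of $A_\ell$ converges in law to $\Lambda_\ell$.

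Each $\Lambda_\ell$ is then infinitely divisible. Its characteristic function is
$$\exp\Big(im_\ell\theta-\tfrac12\sigma_\ell^2\theta^2+\int(e^{i\theta a}-1-i\theta a\mathbf 1_{|a|\le1})\,\nu_\ell(da)\Big).$$
Every infinitely divisible law occurs, since the entries may follow its $n$-th convolution root. We call $\Lambda_\ell$ *Gaussian* if $\nu_\ell=0$. This includes point masses.

| Entries of $A_\ell$ | $\Lambda_\ell$ |
|---|---|
| $\zeta/n$, with $\zeta$ integrable | point mass (MF) |
| $\zeta/\sqrt n$, with $\zeta$ centered and square integrable | centered Gaussian ($\mu$P) |
| $\zeta$ with probability $c/n$, otherwise $0$ | compound Poisson |
| $\zeta/n^{1/\alpha}$, with $\zeta$ symmetric $\alpha$-stable | $\alpha$-stable |

Adding independent matrices convolves their types. We call $\kappa>0$ *regular* if no $\nu_\ell$ charges $\pm\kappa$, and we put
$$m_\ell^\kappa=m_\ell+\int a\,(\mathbf 1_{|a|\le\kappa}-\mathbf 1_{|a|\le1})\,\nu_\ell(da).$$

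### 2.2 The limit

A *direction* is a pair $\tau=(\ell,\pm)$, and $\bar\tau$ is the pair with the opposite sign. We write $A_{(\ell,+)}=A_\ell$ and $A_{(\ell,-)}=A_\ell^\top$.

Let $\Omega$ be the probability space of the following rooted tree, taken up to isomorphism.

- For each direction $\tau=(\ell,\pm)$, every vertex has children whose edge weights form an independent Poisson process of intensity $\nu_\ell$. Such an edge has direction $\tau$ seen from the parent and $\bar\tau$ seen from the child.
- Every vertex independently carries a mark $\iota=(w^0,v^0)\sim\rho^w\otimes\rho^v$ and an infinite sequence of i.i.d. standard Gaussian marks.

For a random variable $U$ on $\Omega$, let $U(j)$ be its value when the tree is rerooted at $j$. Let $\mathcal G\subset L^2(\Omega)$ be the closed span of the Gaussian marks of the root. Since $L^2(\Omega)$ is separable, we can fix linear isometries $\Gamma_\tau:L^2(\Omega)\to\mathcal G$ with mutually orthogonal ranges. For bounded $U$ and $\tau=(\ell,\pm)$, define
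$$\mathcal J_\tau^\kappa U=m_\ell^\kappa\,\mathbb EU+\sum_{j:\,|a_j|>\kappa}a_jU(j),\qquad
\mathcal A_\tau U=\lim_{\kappa\to0}\mathcal J_\tau^\kappa U+\sigma_\ell(\Gamma_\tau+\Gamma_{\bar\tau}^*)U.\tag{4}$$
The sum runs over the neighbors of the root in direction $\tau$, with edge weights $a_j$. The limit exists in probability along regular $\kappa$ (Lemma 12).

The *limit dynamics* is the system (1)–(3) with the following substitutions. Vectors become random variables on $\Omega$, and $\langle\cdot\rangle$ becomes $\mathbb E$. The matrix $A_\tau$ becomes $\mathcal A_\tau$, and $n^{-1}uu'^\top$ becomes the operator $g\mapsto u\,\mathbb E[u'g]$. The initial weights $(w^0,v^0)$ are the mark of the root. The predictions are then deterministic.

## 3 Connection between the neural network and its limit

### 3.1 Main result: a limit for every infinitely divisible law

**Assumption 1 (Regularity).** One of the following holds.

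(a) $L=2$, the functions $\varphi$ and $\varphi'$ are bounded and continuous, $\partial_2\mathcal L$ is continuous, and $\rho^v$ has bounded support.

(b) $L$ is arbitrary, $\varphi$ and $\mathcal L(y,\cdot)$ are smooth with polynomially bounded derivatives of all orders, $\rho^w$ and $\rho^v$ have all moments, and $\sup_n n\,\mathbb E|A_{\ell,11}|^p<\infty$ for all $\ell$ and $p\ge2$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the initialization has type $(\Lambda_2,\dots,\Lambda_L)$. Fix the batches and step sizes. Then each prediction $\hat y^t(x)$ converges in probability to its value in the limit dynamics. The joint empirical law of any finite list of vectors $w^t,v^t,H_\ell^t(x),\Delta_\ell^t(x)$ converges weakly, in probability, to the law of the corresponding variables on $\Omega$.*

In case (b) some inputs of $\mathcal A_\tau$ are unbounded. We then define the limit dynamics by clipping these inputs and removing the clipping. Appendix B.5 shows that this converges in every $L^p(\Omega)$.

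### 3.2 Completeness of the family

**Proposition 3.** *Let $L=2$ and let $\varphi$ be bounded. Suppose that for some input $x$ we have $\mathbb E\varphi(w^0\cdot x)\ne0$ and the initial preactivation $H^0_{2,1}(x)$ is tight as $n\to\infty$. Then every sequence of widths has a subsequence along which the initialization has a type.*

Under these conditions and Assumption 1(a), every subsequential limit of training is therefore one of the limits of Section 2.2. Distinct laws give distinct operators, because $\mathcal A_{(\ell,+)}1$ has law $\Lambda_\ell$.

## 4 Convergence to global optima

Throughout this section the initialization has a type and $\rho^v$ has bounded support. The last coordinate of every input equals $1$, which provides a first-layer bias.

### 4.1 Main result: global convergence

**Assumption 2.**

1. *Saturation:* $|\varphi|\le1$, and $\varphi(h)=\operatorname{sign}(h)$ for $|h|>1$.
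2. *Support:* The inputs lie in a finite set $\mathcal X$, and $\rho^w$ has full support.
3. *Non-Gaussianity:* $\nu_2\ne0$. For each $\ell\ge3$, $\nu_\ell(|a|>M)\ge e^{-KM}$ for all large $M$.

For three-layer networks, the last item only says that $\Lambda_2$ is not Gaussian. At any depth it holds if we take $N(0,1/n)$ entries and add a Laplace variable to each with probability $c/n$, however small $c>0$ is.

At finite width, $\varphi$ and $\mathcal L$ may have kinks, with any fixed convention for the derivative there (a subgradient if $\mathcal L$ is convex). The batch at step $t$ may be chosen adversarially, as a function of the predictions $\hat y^0,\dots,\hat y^t$ on $\mathcal X$ and of randomness independent of the initialization.

**Theorem 4.** *Under Assumption 2, for every $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $\varepsilon$, $\mathcal X$, $\rho^w$, $\rho^v$ and the type, with the following property. For every $T\ge2$, with probability at least $1-1/T-o(1)$ as $n\to\infty$, all functions $F:\mathcal X\to\mathbb R$ satisfy*
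$$\sum_{t<T}\mathbb E_t\big[2\eta_t\chi^t(\hat y^t-F)-\eta_t^2(\chi^t)^2\big]\le R_T(F):=K_\varepsilon(1+\|F\|_\infty^2)\,T^\varepsilon.\tag{5}$$
*For a constant step size $\eta$, the following hold with the same probability.*

- *Case 1 (convex loss, arbitrary labels): If $\mathcal L$ is convex and $K$-Lipschitz in its second variable, then for every $F$,*
$$\frac1T\sum_{t<T}\mathbb E_t\big[\mathcal L(y,\hat y^t(x))-\mathcal L(y,F(x))\big]\le\frac{R_T(F)}{2\eta T}+\frac{K^2\eta}2.$$
- *Case 2 (possibly non-convex loss): Suppose that $y=F(x)$, that $\mathcal L+|\partial_2\mathcal L|^2\le K(\hat y-y)\,\partial_2\mathcal L$, and that $\eta\le2/K$. Then*
$$\frac1T\sum_{t<T}\mathbb E_t\big[\mathcal L(y,\hat y^t(x))\big]\le\frac{K R_T(F)}{2\eta T}=O(T^{-1+\varepsilon}).$$
- *Case 3 (hinge loss): Suppose that $y\in\{\pm1\}$ is a function of $x$, that $\mathcal L=(1-y\hat y)_+$ with derivative $0$ at the kink, that each batch is one example, and that $\eta\le1$. If $T>(5K_{1/2}/\eta)^2$, then SGD makes fewer than $T$ nonzero updates along the entire infinite data stream. The final network has zero loss on every example that appears infinitely often.*

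Case 2 covers the squared loss $\frac12(\hat y-y)^2$ with any $\eta\le4/3$. It also covers non-convex losses such as $(1+(\hat y-y)^2)^{1/4}-1$.

**Corollary 5.** *Under Assumptions 1 and 2, the limit dynamics satisfies (5) and Cases 1 and 2, for every fixed sequence of batches and every $T\ge2$. In particular, for a continuously differentiable saturating activation and a first layer with full support, every non-Gaussian three-layer limit fits every finite training set $\{(x,F(x))\}$, with average squared loss $O(T^{-1+\varepsilon})$.*

**Remark 6.** Non-Gaussianity cannot simply be dropped. Take $L=2$, $\Lambda_2=\delta_0$, $v^0=1$, the squared loss, and an odd saturating $\varphi$ with $\varphi'(0)>0$. Put $k(x,x')=\mathbb E[\varphi(w^0\cdot x)\varphi(w^0\cdot x')]$. Choose $x\ne x'$ with $k(x,x')>0$, and give them the labels $Y$ and $-Y$. One step on $(x,Y)$ gives $H_2^1=\eta Y\varphi'(0)k(x,\cdot)$, which exceeds $1$ at both inputs when $Y$ is large. The hidden layers never move again. Hence $\hat y^t(x)=\hat y^t(x')$, and the training loss stays at least $Y^2/2$.

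### 4.2 Arbitrary data distributions and the tanh activation

Heavier tails remove either the finiteness of $\mathcal X$ or the exact saturation. For a data distribution $\mathcal P$, write $\mathscr L(F)=\mathbb E_{\mathcal P}\mathcal L(Y,F(X))$. Both results hold at any depth.

**Theorem 7.** *Let $\varphi$ satisfy Assumption 2.1, and let every $\nu_\ell$, including $\nu_2$, satisfy the tail bound of Assumption 2.3. Let $\rho^w$ be rotation invariant, with $\rho^w(|w|>R)\ge R^{-\alpha}$ for some $\alpha<1$ and all large $R$. Let $\mathcal L$ be convex and $K$-Lipschitz in its second variable. Then for every $\mathcal P$ with $\mathscr L(0)<\infty$, SGD with one fresh sample per step and step size $\eta$ satisfies*
$$\limsup_{T\to\infty}\limsup_{n\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathscr L(\hat y^t)\le\inf_{F\ \mathrm{bounded\ measurable}}\mathscr L(F)+\frac{K^2\eta}2.$$

**Theorem 8.** *Let $\varphi=\tanh$, and let every batch be the whole of a finite training set $\mathcal P$ with distinct inputs. Suppose that:*

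1. *$\partial_2\mathcal L$ is $K$-Lipschitz in its second variable, and $\mathcal L\le K|\partial_2\mathcal L|^2$;*
2. *for each $\ell$, $\sup_nn\,\mathbb E|A_{\ell,11}|^p<\infty$ for all $p\ge1$, and $\nu_\ell(|a|>M)=e^{-o(M)}$ as $M\to\infty$;*
3. *$\rho^w(MO)=e^{-o(M)}$ for every nonempty open $O\subset\mathbb R^d$.*

*Then there are $c,\eta_0>0$, independent of $n$, such that w.h.p.*
$$\mathscr L(\hat y^t)\le(1-c\eta)^t\,\mathscr L(\hat y^0)\qquad\text{for all }t\ge0\text{ and all constant step sizes }\eta\le\eta_0.$$

Sparse matrices with log-normal nonzero entries satisfy condition 2. A rotation invariant first layer with log-normal radius satisfies condition 3. When Assumption 1 also holds, the limit dynamics inherits the rate.

### 4.3 High-level idea of the proof

Suppose that a fraction $p$ of the last hidden layer keeps computing a fixed basis of $\mathbb R^{\mathcal X}$ until time $T$. Then one output vector $v^*$, with $\|v^*\|_2^2=O(1/p)$, represents $F$ at all these times. Following the distance from $v^t$ to $v^*$ bounds the cumulative loss by $O(1/p)$, however the other neurons move. We therefore need $p\gg1/T$.

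The difficulty is that a hidden neuron receives input from a whole layer that is being trained. Training depends on the neuron's own weights, so it could become correlated with them. Saturation breaks this dependence. While a neuron is saturated on all inputs, the rest of the network evolves exactly as if its incoming row were absent. A union bound over $T$ steps then controls its input, and no stability estimate for the dynamics is needed.

It remains to compare two tails. The entries of size at most $\kappa$ contribute at most $M\asymp\kappa\log T/\log\log T$ to the neuron's input. To overcome this with jumps of a fixed size $a_0$, it needs about $M/a_0$ of them. That Poisson event has probability $T^{-O(\kappa/a_0)}$, and we are free to take $\kappa$ small. Without jumps, the neuron needs a Gaussian deviation of order $\sqrt{\log T}$. This costs $T^{-C}$, where $C$ depends on the data and may exceed $1$.

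## 5 Discussion

The idea of one probability space for all widths is from Pham & Nguyen (2021). They represent a hidden matrix by a kernel $k(C_i,C_j')$, and we replace the kernel by an operator. Some replacement is necessary. If a jointly measurable kernel produces an i.i.d. array, then every centered bounded function of it has zero four-cycle average. That average is the fourth power of a Schatten norm, so the kernel is constant. Their Proposition 7 uses a continuum of independent variables, and its kernel is in general not jointly measurable. Theorem 2 recovers their i.i.d. limit in discrete time. Unlike their Theorem 3, it concerns a fixed number of steps and gives no rate in $n$.

The Gaussian case of Theorem 2 is due to Yang & Hu (2021). Golikov & Yang (2022) proved universality for entries of size $n^{-1/2}$ with all moments, and Lemma 13 adapts their derivative estimates to entries that are occasionally of order one. Gaussian conditioning comes from Bolthausen (2014) and Bayati & Montanari (2011). Operator descriptions of Gaussian limits appear in Chizat et al. (2022) and in arXiv:2612.28452. Stable and other heavy-tailed networks were studied at initialization by Neal (1996), Peluchetti et al. (2020) and Lee et al. (2023). Our tree is a marked version of the one in Aldous & Steele (2004), which Bordenave et al. (2011) and Jung (2018) used for the spectra of heavy-tailed and Lévy–Khintchine matrices. Azaele & Maritan (2024) derive a dynamical mean field theory for non-Gaussian interactions by physics methods.

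On global convergence, Chizat & Bach (2018) and Petit et al. (2026) treat shallow models and assume that the flow converges. Chen et al. (2022) obtain a linear rate for three-layer networks whose first layer is not trained. For $\mu$P, Chen et al. (2025) show that features remain linearly independent, and deduce optimality if training converges. Tsipory et al. (2026) add Gaussian noise to the updates. Theorem 4 trains every layer, adds no noise and assumes no convergence. Its last step is the classical potential argument of Novikoff (1962) and Zinkevich (2003), which Daniely (2017) applied to deep networks whose hidden layers barely move. The new ingredient is Proposition 15, which allows those layers to move arbitrarily far.

The saturated neurons serve only as a certificate of optimization. Our proofs do not assess the features that the other neurons learn, and the constants may be very large. Cases 1 and 2 of Theorem 4 bound time averages, whereas Case 3 and Theorem 8 concern the last iterate. Unconditional convergence for Gaussian $\Lambda$ with $\sigma>0$ remains open.

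## A Standard tools

**(A1) Triangular arrays** (Kallenberg, 2002, Chapter 15). Sums of $n$ i.i.d. copies of $a_n$ converge to the law with triple $(m,\sigma^2,\nu)$ if and only if the following hold. First, $n\,\mathbb Eg(a_n)\to\int g\,d\nu$ for every bounded continuous $g$ vanishing near $0$. Second, for regular $\kappa$,
$$n\,\mathbb E[a_n;|a_n|\le\kappa]\to m^\kappa,\qquad n\,\mathbb E[a_n^2;|a_n|\le\kappa]\to\sigma^2+\int_{|a|\le\kappa}a^2\,d\nu.$$
Passing to subsequences gives a tightness criterion. The sums are tight if and only if $n\,\mathbb E\min(1,a_n^2)$ and $n\,\mathbb E[a_n;|a_n|\le1]$ are bounded, and $\sup_nn\,\mathbb P(|a_n|>R)\to0$ as $R\to\infty$.

**(A2) Local convergence** (Aldous & Lyons, 2007; van der Hofstad, 2024, Chapter 2). Fix a regular $\kappa$. Join $i$ to $j$ in direction $\tau$, with weight $A_{\tau,ij}$, whenever $|A_{\tau,ij}|>\kappa$, and give the vertices independent i.i.d. marks. Apart from a bounded expected number of loops and multiple edges, this is a marked sparse Erdős–Rényi graph. For each $r$, the empirical law of its balls of radius $r$ converges weakly in probability to the law of the corresponding ball in the tree of Section 2.2.

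That tree is unimodular. In particular, for $U\ge0$,
$$\mathbb E\sum_{j:\,|a_j|>\kappa}U(j)=\mathbb E[D_\kappa U],$$
where the sum is over neighbors of the root in all directions and $D_\kappa$ is its number of terms. Hence $\mathcal J^\kappa_\tau$ respects almost sure equality, and it is continuous in probability on uniformly bounded sets.

**(A3) Gaussian conditioning** (Bolthausen, 2014; Bayati & Montanari, 2011). Let $G$ have i.i.d. centered Gaussian entries. Query finitely many products $Gq$ and $G^\top q'$, choosing each vector from earlier answers and independent randomness. Let $P$ and $P'$ project onto the spans of the $q$'s and of the $q'$'s. Given this history, $(I-P')G(I-P)$ has the law of $(I-P')\tilde G(I-P)$, where $\tilde G$ is an independent copy of $G$.

## B Connection with the limit: proofs for Section 3

We add $J$ to the list of matrices. It has i.i.d. constant entries, type $\delta_1$ and operator $\mathbb E$. Following Yang & Hu (2021), we consider *programs*, that is, finite sequences
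$$u^k=\psi_k(\iota,z^1,\dots,z^{k-1}),\qquad z^k=A_{\tau_k}u^k,$$
with $\iota_i=(w_i^0,v_i^0)$ and $\psi_k$ acting coordinatewise. On $\Omega$ we set $U^k=\psi_k(\iota,Z^1,\dots,Z^{k-1})$ and $Z^k=\mathcal A_{\tau_k}U^k$.

**Theorem 9.** *If all $\psi_k$ are bounded and continuous, the empirical law of $(\iota,z^1,z^2,\dots)$ converges weakly in probability to the law of $(\iota,Z^1,Z^2,\dots)$.*

We prove this for one initialization of each type in B.2 and B.3, and for all others in B.4. Write $\mathsf d(z)=\langle\min(1,|z|)\rangle$, and call $z$ *negligible* if $\mathsf d(z)\to0$ in probability.

### B.1 Uniform estimates

**Lemma 10.** *Let $M$ have i.i.d. centered entries with $|M_{ij}|\le h$ and $n\,\mathbb EM_{ij}^2\le s^2$. For each $\theta>0$ there is $R$ such that w.h.p., for all $u$,*
$$\|Mu\|_1\le4(s+h)\|u\|_\infty,\qquad \|Mu\|_1\le R\|u\|_1+\theta\|u\|_\infty.$$

*Proof.* We have $\|Mu\|_1=\max_b\langle M^\top b,u\rangle$ over $b\in\{\pm1\}^n$. For fixed $b$, the coordinates $Y_j$ of $M^\top b$ are independent, and
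$$\mathbb Ee^{\lambda|Y_j|}\le2\exp(\lambda^2s^2e^{\lambda h}/2).$$
At $\lambda=1/(s+h)$ this is less than $8$. Markov's inequality and a union bound over $b$ give $\max_b\|M^\top b\|_1\le4(s+h)$, except with probability $(16e^{-4})^n$.

Next take $\lambda=2/\theta$, and $R$ so large that $\mathbb Ee^{\lambda(|Y_j|-R)_+}\le2$. Then $\langle(|M^\top b|-R)_+\rangle\le\theta$ for all $b$, except with probability $(4e^{-2})^n$. ∎

**Lemma 11.** *For each $\theta>0$ there is $R$ such that w.h.p. the following hold for all $u\in[-1,1]^n$. We have $\mathsf d(A_\tau u)\le\theta+R\|u\|_2$, and at most $\theta n$ coordinates of $A_\tau u$ exceed $R$ in modulus. The same is true after deleting the entries of modulus at most a regular $\kappa$.*

*Proof.* Write $A_\tau=S+c_nJ+M$, where $S$ keeps the entries of modulus above $\kappa$ and $M$ is centered. By (A1), $c_n$ is bounded and Lemma 10 applies to $M$. It remains to treat $S$.

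Its absolute row sums are i.i.d. and tight, which gives the second claim. For large $R'$, w.h.p. at most $\theta n$ rows contain an entry of modulus above $R'$. Let $D_j$ count the nonzero entries in column $j$. Then $\mathsf d(Su)\le\theta+R'\|D\|_2\|u\|_2$, and $\|D\|_2\le K$ w.h.p. ∎

In particular, $A_\tau$ maps uniformly bounded negligible vectors to negligible vectors, even if they depend on $A_\tau$.

### B.2 The jump part

Let $B_\ell$ have entries drawn from the $n$-th convolution root of the law with triple $(m_\ell,0,\nu_\ell)$. Mark each index $i$ with $\iota_i$ and finitely many independent standard Gaussians. On the tree, retain $\iota$ and equally many orthonormal elements of $\mathcal G$, evaluated at every vertex.

A *local function* $F$ is a bounded, almost surely continuous function of a ball of fixed radius around the root, in the subgraph of edges with $|a|>\kappa$ for some regular $\kappa$. Local functions are dense in $L^1$ of the $\sigma$-algebra generated by the tree and the retained marks. Evaluating $F$ at each vertex of the graph of the $B_\ell$ gives a vector $F_n$, which we set to $0$ where the ball is not a tree. By (A2), $\langle F_n\rangle\to\mathbb EF$ in probability.

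We say that a random vector $u$ *tracks* $U$ if, for every $\theta>0$, some local $F$ satisfies
$$\mathbb E\min(1,|U-F|)<\theta,\qquad\limsup_n\mathbb E\,\mathsf d(u-F_n)<\theta.$$
Truncation and the triangle inequality give two properties.

- **(T1)** Tracking implies convergence of the empirical law. It is preserved by continuous functions of finitely many vectors, by scalar factors that converge in probability to constants, and by adding negligible vectors.
- **(T2)** If $u_r$ tracks $U_r$, if $U_r\to U$ in probability, and if $\lim_r\limsup_n\mathbb E\,\mathsf d(u-u_r)=0$, then $u$ tracks $U$.

**Lemma 12.** *For bounded $U$, the limit $\mathcal J_\tau U=\lim_{\kappa\to0}\mathcal J^\kappa_\tau U$ exists in probability. If $u$ is uniformly bounded and tracks $U$, then $B_\tau u$ tracks $\mathcal J_\tau U$.*

*Proof.* Let $S^\kappa$ keep the entries of $B_\tau$ of modulus above $\kappa$, and put $B^\kappa=S^\kappa+m_\ell^\kappa J$. If $F$ is local, then $\mathcal J_\tau^\kappa F$ is an almost surely continuous function of a ball, and its evaluation on the graph differs negligibly from $B^\kappa F_n$. Thus $B^\kappa F_n$ tracks $\mathcal J^\kappa_\tau F$. By the continuity in (A2) and Lemma 11, together with (T2), $B^\kappa u$ tracks $\mathcal J_\tau^\kappa U$.

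The matrix $B_\tau-B^\kappa$ is $o(1)J$ plus a centered matrix with entries bounded by $2\kappa$. By (A1) and Lemma 10, w.h.p.
$$\|(B_\tau-B^\kappa)u\|_1\le\epsilon_\kappa\|u\|_\infty\ \text{ for all }u,\qquad\epsilon_\kappa=4\Big(\int_{|a|\le\kappa}a^2d\nu_\ell\Big)^{1/2}+13\kappa.$$
Note that $\epsilon_\kappa\to0$. Fatou's lemma gives
$$\mathbb E|\mathcal J^\kappa_\tau U-\mathcal J^{\kappa'}_\tau U|\le(\epsilon_\kappa+\epsilon_{\kappa'})\|U\|_\infty$$
for local $U$. The number of retained marks is arbitrary, so this extends to all bounded $U$ by density. The limit therefore exists, and (T2) completes the proof. ∎

### B.3 Adding the Gaussian part

We prove Theorem 9 for $\tilde A_\ell=B_\ell+\sigma_\ell G_\ell$, where the $G_\ell$ are independent with $N(0,1/n)$ entries.

**Step 1: Removing dependent lines.** Suppose that $U^k=\sum_rc_rU^r$, summed over earlier lines of the same direction. Delete line $k$ and substitute $\sum_rc_rz^r$ for $z^k$. Do this successively for all such lines. By linearity, the variables on $\Omega$ are unchanged.

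If the theorem holds for the reduced program, then $u^k-\sum_rc_ru^r$ is negligible in that program. Lemma 11 and induction on $k$ then show that the two programs differ negligibly. We may therefore assume that the $U^k$ of each direction are linearly independent.

**Step 2: The formula on $\Omega$.** Apply Gram–Schmidt to the $U^k$ within each direction to obtain $Q^k$, and put $\Xi^k=\Gamma_{\tau_k}Q^k$. These are orthonormal in $\mathcal G$. We claim that $U^k$ depends only on the tree and the marks $\iota$ and $\Xi^s$, $s<k$, and that for $\tau=\tau_k$,
$$(\Gamma_\tau+\Gamma^*_{\bar\tau})U^k=\sum_{s\le k,\ \tau_s=\tau}\mathbb E[Q^sU^k]\,\Xi^s+\sum_{s<k,\ \tau_s=\bar\tau}\mathbb E[\Xi^sU^k]\,Q^s.\tag{6}$$
Assume the first claim for $k$. The first sum is $\Gamma_\tau U^k$. If $V$ is orthogonal to the $Q^s$ in the second sum, then $\Gamma_{\bar\tau}V$ is orthogonal to every $\Xi^s$ with $s<k$. It is then independent of $U^k$, so $\mathbb E[V\,\Gamma_{\bar\tau}^*U^k]=0$. This proves (6), which in turn gives the first claim for $k+1$.

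**Step 3: The formula at finite width.** Apply Gram–Schmidt to the $u^k$ in the same way to obtain $q^k$, choosing any new orthonormal vector in case of degeneracy. Reveal $\iota$ and the $B_\ell$, and then the vectors $G_{\tau_k}q^k$ in order. Let $P_k$ project onto the span of the earlier $q^s$ of direction $\bar\tau_k$. With fresh standard Gaussian vectors $\tilde\xi^k$, put
$$\xi^k=(I-P_k)G_{\tau_k}q^k+P_k\tilde\xi^k.$$
By (A3), $\xi^k$ is standard Gaussian given the past. Hence the $\xi^k$ are independent of each other, of $\iota$ and of the $B_\ell$.

Let $s<k$ and $\tau_s=\bar\tau_k$. The vector $G_{\tau_s}q^s-\xi^s$ lies in the range of $P_s$, which is orthogonal to $q^k$. Thus $\langle q^s,G_{\tau_k}q^k\rangle=\langle\xi^s,q^k\rangle$, and
$$G_{\tau_k}q^k=\xi^k+\sum_{s<k,\ \tau_s=\bar\tau_k}\langle\xi^s,q^k\rangle q^s-P_k\tilde\xi^k.$$
In probability, $\|P_k\tilde\xi^k\|_2\to0$, and $\langle\xi^s,q^r\rangle\to0$ for $r<s$. Expanding $u^k$ in the $q^r$ therefore gives, up to a negligible vector,
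$$G_\tau u^k=\sum_{s\le k,\ \tau_s=\tau}\langle q^s,u^k\rangle\xi^s+\sum_{s<k,\ \tau_s=\bar\tau}\langle\xi^s,u^k\rangle q^s.\tag{7}$$

**Step 4: Concluding.** Use the $\xi^k$ and $\Xi^k$ as the marks in B.2. Suppose that $z^s$ tracks $Z^s$ for $s<k$. Then $u^s$ tracks $U^s$ for $s\le k$. The Gram matrices converge to invertible limits, so $q^s$ tracks $Q^s$. The coefficients in (7) converge to those in (6), because the $u^s$ are bounded and $\|\xi^s\|_2\to1$. By (T1) and Lemma 12, $z^k$ tracks $Z^k$. ∎

### B.4 Universality

Call a family of matrices *tame* if its entries $a_e$ are independent, $n|\mathbb Ea_e|\le K_1$, and $n\,\mathbb E|a_e|^p\le K_p$ for all $p\ge2$. The entries need not be identically distributed. Call a program *smooth* if all derivatives of all $\psi_k$ exist and are polynomially bounded. Let $\partial_e$ denote differentiation in $a_e$.

**Lemma 13.** *Consider a smooth program with tame matrices. Let the marks be independent of the matrices, with $\mathbb E|\iota_i|^p\le K_p$ for all $p$. Let $\Phi=\langle u^{k_*}\rangle$ for some line $k_*$. Freeze at most $b$ entries at deterministic values in $[-R,R]$, where $R\ge1$. Then for any entries $e_1,\dots,e_r$ and any $p\ge1$,*
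$$\mathbb E|\partial_{e_1}\cdots\partial_{e_r}z_i^k|^p\le CR^C\quad(r\ge0),\qquad \mathbb E|n\,\partial_{e_1}\cdots\partial_{e_r}\Phi|^p\le CR^C\quad(r\ge1).$$
*Here $C$ depends only on the program, $b,r,p$ and the tameness and moment constants. If the marks are deterministic and no entry is frozen, then $\operatorname{Var}\Phi\le C/n$.*

*Proof.* At fixed $n$, all derivatives are polynomially bounded, so we may differentiate under expectations. We prove the first bound by induction on $k$, for all $b,r,p$ together. By the chain rule and Hölder's inequality, it holds with $u^k$ in place of $z^k$.

Put $y_j=\partial_{e_1}\cdots\partial_{e_r}u^k_j$, and let $(a_j)$ be row $i$ of $A_{\tau_k}$. The derivative of $z_i^k$ is $\sum_ja_jy_j$ plus at most $r$ lower derivatives of coordinates of $u^k$. These extra terms, and those with $a_j$ frozen, are already controlled.

Expand an even power $p$ of the remaining sum. A term involving $c$ distinct indices $j_1,\dots,j_c$ has expectation $\mathbb Eg(a_{j_1},\dots,a_{j_c})$. Here $g$ is a monomial containing each variable, multiplied by the expectation of a product of $y_j$'s with these $c$ entries frozen. The induction hypothesis, with $b+p$ frozen entries, bounds each derivative of $g$ by $C(R+|a|)^C$. Moreover, $g$ vanishes whenever one of its variables does.

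For a function of one variable with $g(0)=0$, Taylor's formula gives
$$|\mathbb Eg(a_e)|\le|\mathbb Ea_e|\,|g'(0)|+\mathbb E\Big[a_e^2\sup_{|a|\le|a_e|}|g''(a)|\Big].$$
By tameness, each application gains a factor $1/n$. Applying it in each variable bounds our term by $CR^Cn^{-c}$. There are at most $c^pn^c$ terms with $c$ distinct indices, so the induction closes.

For the second bound, define by backpropagation, for $k<k_*$,
$$\bar z^k=\partial_{z^k}\psi_{k_*}+\sum_{k<l<k_*}(\partial_{z^k}\psi_l)\,A_{\bar\tau_l}\bar z^l.$$
Then $n\,\partial_e\Phi$ is a sum of boundedly many products $\bar z^k_iu^k_j$. The $\bar z^k$ belong to a longer smooth program, to which the first bound applies.

Finally, the Efron–Stein inequality gives
$$\operatorname{Var}\Phi\le\sum_e\mathbb E(\Phi-\Phi|_{a_e=0})^2\le\frac C{n^2}\sum_e\mathbb E[a_e^2(1+|a_e|)^C]\le\frac{C'}n.\qquad∎$$

**Proof of Theorem 9.** Let $A$ be any initialization of the same type as $\tilde A$, and use the same marks for both. Let $\Phi$ be the average of a bounded continuous test function, regarded as a last line of the program. We must show that $\Phi(A)-\Phi(\tilde A)\to0$ in probability.

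For regular $R$, define $\Phi_R$ by deleting all entries of modulus above $R$ and replacing each $\psi_k$ by a smooth, compactly supported function. Choose these functions uniformly bounded and converging locally uniformly to $\psi_k$ as $R\to\infty$.

Fix $R$ and condition on the marks. By compact support, we may take them bounded. Replace the truncated entries $a_e$ of $A$ by those of $\tilde A$, one at a time. All the intermediate families are uniformly tame. When entry $e$ is replaced, put
$$h_e(a)=n\,\mathbb E\big[\Phi_R|_{a_e=a}-\Phi_R|_{a_e=0}\big].$$
By Lemma 13, $h_e(a)=c_ea+a^2g_e(a)$ on $[-R,R]$, where the $c_e$ are uniformly bounded and the $g_e$ are uniformly bounded and Lipschitz.

By (A1), $n\,\mathbb Ea_e$ has the same limit for both initializations. For both, the measures $na^2\,\mathbb P(a_e\in da)$ converge weakly to $\sigma_\ell^2\delta_0+a^2\nu_\ell(da)$ on $[-R,R]$. Hence $\mathbb Eh_e(a_e)-\mathbb Eh_e(\tilde a_e)=o(1/n)$, uniformly in $e$ and in the marks. Each of the $O(n^2)$ replacements thus changes $\mathbb E\Phi_R$ by $o(n^{-2})$. With the variance bound, we get $\Phi_R(A)-\Phi_R(\tilde A)\to0$ in probability.

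The same convergence then holds along some sequence $R_n\to\infty$. For any such sequence, w.h.p. only $o(n)$ rows and columns contain a deleted entry. Lemma 11 and induction over the lines give $\Phi_{R_n}(A)-\Phi(A)\to0$ in probability, and likewise for $\tilde A$. ∎

### B.5 Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** By (3),
$$W_\ell^tu=A_\ell u-\sum_{s<t}\eta_s\,\mathbb E_s\big[\chi^s\Delta_\ell^s\,\langle\varphi(H^s_{\ell-1}),u\rangle\big],$$
and similarly for the transpose. Averages are multiplications by $J$, so finitely many training steps and evaluations form a program.

In case (a), induction bounds $v^t$, $\hat y^t$, $\chi^t$ and $\Delta_2^t$ by deterministic constants, both at finite width and in the limit. The matrices are applied only to $\varphi(H_1)$, $\Delta_2$, $v\varphi(H_2)$ and products of such vectors. We can therefore truncate each $\psi_k$ without changing either program, and Theorem 9 applies.

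In case (b), the program is smooth. The matrices are tame, because (A1) and the second moment bound control $n\,\mathbb Ea_e$. For $\lambda\in[0,1]$, replace $\psi_k$ by $\tanh(\lambda\psi_k)/\lambda$, read as $\psi_k$ when $\lambda=0$. If we regard $\lambda$ as a mark, both $z^k(\lambda)$ and $\partial_\lambda z^k(\lambda)$ belong to a smooth program. Lemma 13 gives
$$\mathbb E|z_i^k(\lambda)|^p\le C,\qquad\mathbb E|z_i^k(\lambda)-z_i^k(\lambda')|^p\le C|\lambda-\lambda'|^p,$$
uniformly in $n$. Theorem 9 applies jointly to any two positive values of $\lambda$. By Fatou's lemma, $Z^k(\lambda)$ is Cauchy in $L^p(\Omega)$ as $\lambda\to0$. The same estimate lets us exchange the limits $n\to\infty$ and $\lambda\to0$. ∎

**Proof of Proposition 3.** By rescaling, assume $|\varphi|\le1$. The preactivation is a sum of $n$ i.i.d. copies of $a_nX$, where $X=\varphi(w^0\cdot x)$ is independent of the entry $a_n$. So $a_nX$ satisfies the three tightness conditions in (A1).

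Since $\mathbb P(|X|\ge c)>0$ for some $c>0$, the second moment and tail conditions pass to $a_n$. The remaining condition follows from $\mathbb EX\ne0$ and
$$\big|\mathbb E[a_nX;|a_nX|\le1]-\mathbb EX\;\mathbb E[a_n;|a_n|\le1]\big|\le\mathbb P(|a_n|>1).$$
The row sums are thus tight, and Prokhorov's theorem concludes. ∎

## C Global convergence: proofs for Section 4

### C.1 Persistent neurons

**Lemma 14.** *Let $N=|\mathcal X|$. There is a basis $s_1,\dots,s_N\in\{\pm1\}^{\mathcal X}$ of $\mathbb R^{\mathcal X}$ such that each of the open sets*
$$O_b=\{w:\ s_b(x)\,w\cdot x>1\text{ for all }x\in\mathcal X\}$$
*is nonempty.*

*Proof.* The hyperplanes $x^\perp$ are distinct, because all inputs have last coordinate $1$. Crossing $x^\perp$ at a point that lies on no other hyperplane changes only the sign at $x$. The sign patterns of the chambers therefore span $\mathbb R^{\mathcal X}$. Choose a basis among them and rescale $w$. ∎

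Call a neuron *$b$-persistent* if, for a fixed choice of sign, its output on $\mathcal X$ equals $\pm s_b$ at all times $t\le T$.

**Proposition 15.** *Under Assumption 2, for each $\varepsilon>0$ and all sufficiently large $T$, the following holds with probability at least $1-1/T-o(1)$. For every $b$, at least $T^{-\varepsilon}n$ neurons of layer $L$ are $b$-persistent.*

*Proof.* Choose a regular $a_0>0$ with $\nu_2((a_0,\infty))>0$. If $\nu_2$ charges only negative numbers, reverse the signs below. Choose a regular $\kappa<a_0$ with $8\kappa/a_0<\varepsilon$, and call an entry *large* if its modulus exceeds $\kappa$. Put
$$\lambda=\frac{\log\log T}{2\kappa},\qquad M=\frac{4\log T}\lambda,\qquad k=\Big\lceil\frac{M+2}{a_0}\Big\rceil.$$

**Step 1: Candidates.** We define $b$-candidates layer by layer.

- In layer $1$, require $w_i^0\in O_b$.
- In layer $2$, require the incoming row to have exactly $k$ large entries, all greater than $a_0$ and all coming from $b$-candidates.
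- In layer $\ell\ge3$, require exactly one large entry, of modulus greater than $M+2$ and coming from a $b$-candidate.

We call the sources of these entries the *parents* of the candidate. Given the previous layers, the rows are independent. By (A1), Poisson approximation and the law of large numbers, the fraction of $b$-candidates in layer $\ell$ is w.h.p. at least $p_\ell-o(1)$, where $p_1=\rho^w(O_b)>0$ and
$$p_2=e^{-\nu_2(|a|>\kappa)}\frac{\big(p_1\nu_2((a_0,\infty))\big)^k}{k!},\qquad p_\ell=e^{-\nu_\ell(|a|>\kappa)}\,p_{\ell-1}\,\nu_\ell(|a|>M+2).$$
As $T\to\infty$,
$$\log(1/p_L)\le k\log k+O(M)=(8\kappa/a_0+o(1))\log T.$$
For large $T$, there are therefore w.h.p. at least $2T^{-\varepsilon}n$ last-layer $b$-candidates, for each $b$.

A first-layer candidate has $\varphi'(H_{1,i})=0$ on $\mathcal X$. It is never updated, so it is persistent.

**Step 2: Removing one row.** Condition on $w^0$, $v^0$, the external randomness of the batches, and the positions and values of all large entries. This determines the candidates. It also determines the pattern $\pm s_b$ that each would receive through its large entries from persistent parents. The small entries remain independent. They are bounded by $\kappa$, and by (A1) their means and second moments are at most $K/n$ in modulus.

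Fix a candidate $i$ in layer $\ell\ge2$. Consider the auxiliary network in which the output of $i$ is fixed to its pattern $\pm s_b$ and $\Delta_{\ell,i}$ is set to zero. Train it by the same rule, including the rule that selects batches. Its trajectory does not involve the small entries of row $i$. These entries are therefore independent of its outputs $Y^t(x)\in[-1,1]^n$ in layer $\ell-1$. Put
$$N_i^t(x)=\sum_{j:\ |A_{\ell,ij}|\le\kappa}A_{\ell,ij}\,Y_j^t(x).$$
Using $e^z\le1+z+z^2e^{|z|}$ and $e^{\lambda\kappa}=\sqrt{\log T}$, we get
$$\mathbb E\,e^{\pm\lambda N_i^t(x)}\le\exp(K\lambda+K\lambda^2e^{\lambda\kappa})=T^{o(1)}.$$
Let $E_i$ be the event that $|N_i^t(x)|>M$ for some $t\le T$ and $x\in\mathcal X$. Since $\lambda M=4\log T$, Markov's inequality and a union bound give $\mathbb P(E_i)\le T^{-3+o(1)}$.

**Step 3: Comparing with the true network.** Suppose that the parents of $i$ are persistent in the true network and that $E_i$ does not occur. We show by induction on $t\le T$ that row $i$ is unchanged and that all other weights agree in the two networks.

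If this holds at time $t$, then layer $\ell-1$ of the true network outputs $Y^t(x)$. The large entries contribute at least $M+2$ in modulus to $H^t_{\ell,i}(x)$, with the prescribed sign. The small entries contribute at most $M$. So neuron $i$ is saturated on $\mathcal X$ with the prescribed pattern, and $\Delta^t_{\ell,i}=0$. The two networks therefore make the same predictions, select the same batch and perform the same update. This closes the induction and shows that $i$ is persistent.

**Step 4: Concluding.** A last-layer candidate has exactly one ancestor in each of the layers $2,\dots,L-1$. It thus fails to be persistent with conditional probability at most $LT^{-3+o(1)}\le T^{-2}$. By Markov's inequality, the probability that more than half of the $b$-candidates fail, for some $b$, is at most $2NT^{-2}\le1/T$. ∎

### C.2 Proofs of Theorem 4 and Corollary 5

For any $v^*\in\mathbb R^n$, the update (3) and the bound $|\varphi|\le1$ give
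$$\|v^{t+1}-v^*\|_2^2\le\|v^t-v^*\|_2^2-2\eta_t\mathbb E_t\big[\chi^t\big(\hat y^t-\langle v^*,\varphi(H_L^t)\rangle\big)\big]+\eta_t^2\,\mathbb E_t[(\chi^t)^2].\tag{8}$$
Work on the event of Proposition 15. For small $T$, use a fixed larger horizon and increase $K_\varepsilon$.

Write $F=\sum_bc_bs_b$, and let $n_b$ be the number of $b$-persistent neurons in layer $L$. On these neurons set $v_i^*=\pm c_bn/n_b$, according to the sign of their pattern. Set $v_i^*=0$ elsewhere. Then $\langle v^*,\varphi(H_L^t(x))\rangle=F(x)$ for all $t\le T$ and $x\in\mathcal X$, and
$$\|v^*\|_2^2=\sum_bc_b^2\,n/n_b\le K\|F\|_\infty^2T^\varepsilon.$$
Since (8) holds pathwise, it does not matter that $v^*$ depends on the trajectory. Summing (8) proves (5).

Case 1 follows from $\mathcal L(y,\hat y)-\mathcal L(y,F)\le\chi(\hat y-F)$ and $|\chi|\le K$. In Case 2, the hypotheses give $2\eta\chi(\hat y-y)-\eta^2\chi^2\ge2\eta\mathcal L/K$.

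In Case 3, discard the steps with $\chi=0$. The remaining examples are selected from the past predictions, so they form an admissible sequence of batches, which we pad arbitrarily if it ends. Take $F=2y$ and $\varepsilon=1/2$. Each retained step contributes $2\eta(2-y\hat y)-\eta^2\ge\eta$ to (5). If there were $T$ such steps, we would have $\eta T\le5K_{1/2}\sqrt T$, contrary to the choice of $T$.

For Corollary 5, the left side of (5) converges in probability to a constant by Theorem 2. It is at most $R_T(F)$ with probability at least $1/2-o(1)$, so its limit is at most $R_T(F)$. ∎

### C.3 Proof of Theorem 7

Finite sums $F(x)=\sum_bc_b\operatorname{sign}(u_b\cdot x)$ are dense in $L^1(\mathcal P_X)$ (Hornik, 1991). By perturbing the biases, we may take the $u_b$ to be distinct unit vectors with $\mathbb P(u_b\cdot X=0)=0$. Since $\mathcal L$ is Lipschitz, it suffices to compare with such an $F$.

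Fix $\delta>0$. Choose disjoint spherical caps around the $u_b$ such that $\mathbb P(\operatorname{sign}(u\cdot X)\ne\operatorname{sign}(u_b\cdot X))\le\delta$ for every $u$ in cap $b$. Choose $\varepsilon>0$ with $\alpha(1+\varepsilon)<1$.

A first-layer $b$-candidate is now a neuron with $|w_i^0|>T^{1+\varepsilon}$ and direction in cap $b$. In every other layer, use the one-parent rule of Proposition 15. W.h.p. the fraction of last-layer $b$-candidates is at least $T^{-\alpha(1+\varepsilon)-o(1)}$. The complementary event contributes $o(1)$ to the expected risk as $n\to\infty$, because $|\hat y^t|$ is deterministically bounded for $t\le T$.

Given the candidate sets, the direction of a first-layer ancestor $w$ is uniform on its cap. Since $|x_t|\ge1$, the probability that $|w\cdot x_t|\le1$ for some $t\le T$ is at most $K_\delta T^{-\varepsilon}$. Outside this event, $w$ is not updated up to time $T$.

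Steps 2 and 3 of Proposition 15 now apply conditionally on the data, with $\{x_t\}$ in place of $\mathcal X$ at time $t$ and $\operatorname{sign}(w\cdot x_t)$ in place of $s_b$. Define $v^*$ as in C.2, but using all last-layer candidates. For large $T$, we obtain $\|v^*\|_2^2=o(T)$ and
$$\mathbb E\big|\langle v^*,\varphi(H_L^t(x_t))\rangle-F(x_t)\big|\le2\sum_b|c_b|\,(\delta+K_\delta T^{-\varepsilon}+T^{-2})+o_n(1).$$
By (8) and convexity,
$$\frac1T\sum_{t<T}\Big[\mathcal L(y_t,\hat y^t(x_t))-\mathcal L\big(y_t,\langle v^*,\varphi(H_L^t(x_t))\rangle\big)\Big]\le\frac{\|v^0-v^*\|_2^2}{2\eta T}+\frac{K^2\eta}2.$$
Take expectations, using that $(x_t,y_t)$ is independent of $\hat y^t$. Then let $n\to\infty$, $T\to\infty$ and $\delta\to0$, in this order. ∎

### C.4 Proof of Theorem 8

Write $\mathscr L_t=\mathscr L(\hat y^t)$, $r_t=\mathbb E_t[(\chi^t)^2]^{1/2}$ and $S_t=\eta\sum_{s<t}r_s$. Condition 1 and $\mathcal L\ge0$ give $\mathscr L_t/K\le r_t^2\le2K\mathscr L_t$. Also, $\mathscr L_0$ is bounded by a deterministic constant.

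**Step 1: A priori bounds.** An *envelope* is a vector built from $\mathbf 1$ by finitely many sums, products and multiplications by $|A_\ell|$, $|A_\ell|^\top$ and $J$. Here $|\cdot|$ acts entrywise. These matrices are tame by condition 2. By Lemma 13, the average of any fixed envelope is w.h.p. bounded by a constant. We use finitely many envelopes and work on the event that these bounds hold.

Put $\beta_L=\mathbf 1$ and $\beta_{\ell-1}=\mathbf 1+|A_\ell|^\top\beta_\ell$. Let $P$ denote a polynomial with nonnegative coefficients that do not depend on $n$, $t$ or $\eta$. Up to time $t$, including on the segments between iterates,
$$\|v\|_\infty\le P(S_t),\qquad|\Delta_{\ell,i}|\le P(S_t)\,\beta_{\ell,i}\,\varphi'(H_{\ell,i}),\qquad|W_{\ell,ij}-A_{\ell,ij}|\le P(S_t)\,\beta_{\ell,i}/n.\tag{9}$$
Indeed, the bound on $v$ follows from (3) and gives the bound on $\Delta_L$. The bound on $\Delta_\ell$ gives the one on $W_\ell$ by (3). Together they give the bound on $\Delta_{\ell-1}$, by (2) and $\langle\beta_\ell^2\rangle\le K$.

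Let dots denote derivatives along the segment from iterate $t$ to iterate $t+1$. Then $\ddot H_1=0$ and
$$\dot H_\ell=\dot W_\ell\varphi+W_\ell(\varphi'\dot H_{\ell-1}),\qquad\ddot H_\ell=2\dot W_\ell(\varphi'\dot H_{\ell-1})+W_\ell(\varphi''\dot H_{\ell-1}^2+\varphi'\ddot H_{\ell-1}).$$
By (9) and induction on $\ell$, the first and second derivatives of $H_\ell$ are bounded by envelopes times $\eta r_tP(S_{t+1})$ and $(\eta r_t)^2P(S_{t+1})$, respectively. Hence $|\dot{\hat y}|\le\eta r_tP(S_{t+1})$ and $|\ddot{\hat y}|\le(\eta r_t)^2P(S_{t+1})$.

Each layer moves along its negative gradient, so its first-order contribution to the loss is nonpositive. Keeping only that of $v$, we obtain, whenever $\mathscr L_t\le\mathscr L_0$,
$$\mathscr L_{t+1}\le\mathscr L_t-\eta\,\big\|\mathbb E_t[\chi^t\varphi(H_L^t)]\big\|_2^2+\eta^2r_t^2P(S_{t+1}).\tag{10}$$

**Step 2: Candidates.** Let $M$ be large, and take $s_b,O_b$ from Lemma 14. A first-layer $b$-candidate has $w_i^0\in2MO_b$. A $b$-candidate in a later layer has an entry of modulus above $6M$ coming from a $b$-candidate, and the other entries of its row have absolute sum at most $M$.

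By Markov's inequality, the last requirement has probability at least $1/2$ for large $M$. Conditions 2 and 3 therefore give, w.h.p., a fraction $e^{-o(M)}$ of last-layer $b$-candidates.

Discard those with an ancestor $j$ such that $\beta_{\ell,j}>e^M$. A candidate $j$ in layer $\ell$ has at most $\beta_{\ell,j}$ last-layer descendants. So the discarded fraction is at most $e^{-M}\sum_\ell\langle\beta_\ell^2\rangle\le Ke^{-M}$. A fraction at least $p=e^{-o(M)}$ remains, for each $b$.

**Step 3: Persistence.** Put $\bar S=C_1/p$, where $C_1$ is independent of $M$ and is chosen below. Suppose that $S_t\le\bar S$. Consider a remaining candidate or one of its ancestors. While its preactivations have modulus at least $M$, (9) gives $|\Delta_{\ell,i}|\le4P(\bar S)e^{-M}$. The accumulated change of its incoming weights then affects its preactivation by at most $K\bar SP(\bar S)e^{-M}$. This is at most $1$ for large $M$.

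In layer $1$, the preactivation therefore keeps its sign and has modulus at least $2M-1$. In a later layer, it keeps its sign and has modulus at least $6M\tanh M-M-1\ge M$. By induction over times and layers, the remaining candidates output $\pm s_b$ up to an error $2e^{-2M}$ until time $t$.

Since the $s_b$ form a basis, $\max_b|\mathbb E_t[\chi^ts_b]|\ge\gamma r_t$ for some $\gamma>0$ depending only on the inputs. For large $M$, this yields
$$\big\|\mathbb E_t[\chi^t\varphi(H_L^t)]\big\|_2^2\ge\gamma^2p\,r_t^2/4.$$

**Step 4: Concluding.** Choose a deterministic $C_1\ge16\sqrt{K\mathscr L_0}/\gamma^2$. Then fix $M$ large, and finally $\eta_0$ small. Suppose inductively that $S_t\le\bar S$ and that the loss has not increased up to time $t$. Then $S_{t+1}\le\bar S+1$, and (10) with Step 3 gives
$$\mathscr L_{t+1}\le\mathscr L_t-\eta\gamma^2p\,r_t^2/8\le\Big(1-\frac{\gamma^2p}{8K}\,\eta\Big)\mathscr L_t.$$
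It follows that $\sqrt{\mathscr L_t}-\sqrt{\mathscr L_{t+1}}\ge\eta\gamma^2p\,r_t/(16\sqrt K)$. Summing over time gives $S_{t+1}\le\bar S$. The induction closes, and the theorem holds with $c=\gamma^2p/(8K)$. ∎
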